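# The Price of Deterministic Guarantees for Max-Consensus in Directed Graphs with Unreliable Broadcast Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that learning the maximum state of an $n$-node network with certainty can be almost $n$ times slower than learning it with high probability. Nodes know the network and broadcast $B$-bit packets over links that drop them independently. For every $\varepsilon>0$ and $B=n^{o(1)}$, we construct networks on which standard max-consensus converges in $O(1/\varepsilon)$ expected steps, while every error-free algorithm without feedback needs $n^{1-\varepsilon}$ steps. The exponent $1$ is optimal. On every network whose links deliver with probability at most $p$, such algorithms need $\Omega(2^{-B}/p)$ steps. Error-free automatic acknowledgments do not remove the gap: on a sensor–gateway network that converges in $O(\log n)$ steps, certainty still takes $\Omega(\sqrt{n/B})$ steps. One error-free feedback bit chosen by the receiver reduces this to two steps for binary states. The polynomial gaps use polynomially small delivery probabilities, which we show to be necessary.

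## I. Introduction

Many coordination tasks in sensor and multi-agent networks require the nodes to learn the largest of their initial states. The standard *max-consensus* iteration does this by having each node rebroadcast the largest value it has seen. It tolerates packet drops very well, because the maximum may arrive along any path and duplicates do no harm. A network with many poor links can therefore converge in a few steps.

A node running this iteration does not know whether it has converged, since a larger value may have been dropped at every attempt so far. This paper studies how long it takes to exclude that possibility.

### A. Related Work

The convergence time of max-consensus under random communication is analyzed in [2]–[4]. Multipath aggregation in sensor networks exploits the same insensitivity to duplicates [5]. On the complete graph with a constant drop probability, the maximum of binary states is computable in $O(1)$ steps with exponentially small error [6]. These guarantees are probabilistic.

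Rikos, Hu, Charalambous, and Johansson [1] asked for a deterministic guarantee: the running time may be random, but the result must be correct under every drop pattern. Their algorithm DMaC obtains it by assuming an error-free one-bit feedback channel for each link.

The closest lower bound is due to Kuhn and Oshman [7]. They show that computing a maximum in a reliable directed network of *unknown* topology and diameter can take $\Omega(\sqrt{n/B})$ steps. Chen, Yu, Zhao, and Gibbons [8] prove communication lower bounds for sums under node crashes. Another line of work concerns simultaneous action [9] and agreement by a fixed deadline [10] under message loss. We require neither, so those obstacles do not arise here.

### B. Motivation

The approach of [1] raises two questions.

The first is whether certainty is expensive without reliable feedback. It is always attainable, since nodes can relay all $n$ states one by one. One might hope that counters, coding, or a schedule adapted to the topology would attain it in roughly the time of the standard iteration.

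The second is which property of the feedback matters. In [1], the feedback is justified by the acknowledgments of link-layer protocols, and it is used to carry flags that the nodes compute. The case of unreliable feedback is left open there.

### C. Main Contributions

Our lower bounds hold for all algorithms in the broadcast model of Section II. They allow unique identifiers, common randomness, unlimited memory, and full knowledge of the network. They apply even if only one node has to learn the maximum and no node has to stop transmitting.

- **The worst-case price of certainty is $n^{1\pm o(1)}$.** Without feedback, and for $B=n^{o(1)}$, certainty can take $n^{1-\varepsilon}$ steps on a network that converges in $O(1/\varepsilon)$ expected steps (Theorem 1). The slowdown never exceeds $O(n\log n)$ (Proposition 1).
- **With short packets, no topology helps.** If every link delivers with probability at most $p$ and there is no feedback, certainty takes more than $1/(4p2^B)$ steps on every network with $n\ge3$ (Theorem 2).
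- **Automatic acknowledgments do not suffice.** Suppose $N\ge8$ sensors reach the network only through $M$ gateways, over links that deliver with probability at most $p$. Then certainty takes more than $\min\{1/(4p),N/(MB)\}$ steps, even if every sender learns exactly which of its packets arrived (Theorem 3).

The last two bounds extend, with different constants, to feedback flags that are as unreliable as the data links (Remark 1).

The proofs combine Harris's correlation inequality [11] with the device of fixing a transcript, which is standard in communication complexity [12]. The idea of finding a member of a set family inside a random set is borrowed from work on the sunflower lemma [13].

**Paper Organization.** Section II gives the model. Section III presents the hard network and the proof method, and Section IV proves the bounds. Section V applies them to a wireless sensor network and compares them with earlier work. Section VI concludes.

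## II. Preliminaries

**Notation.** We write $\log$ for the base-two logarithm, $[T]=\{1,\dots,T\}$, and $\Sigma=\{0,1\}^B$, where $B\ge1$.

**Communication Network.** The network is a strongly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and diameter $D$. Nodes operate in synchronous steps $k=1,2,\dots$.

### A. Packet Dropping Links and Feedback Channels

**Modeling Packet Dropping Links.** At each step, the link from $u$ to $v$ delivers with probability $p_{vu}\in(0,1]$, independently across links and steps. A *pattern* specifies which links deliver at which steps. It is *admissible* if no link with $p_{vu}=1$ drops a packet. Over a finite horizon, the admissible patterns are exactly those of positive probability.

**Modeling Feedback Channels.** We distinguish two kinds of feedback.

- With *automatic acknowledgments*, each node learns without error, after each step, which of its outgoing links delivered.
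- With *flags*, each node broadcasts one bit of its choice to its in-neighbors at each step. DMaC uses error-free flags.

Unless stated otherwise, there is no feedback.

### B. Node Operation

Each node $v$ has an initial state $x_v\in\{0,1\}$. Its *view* consists of $x_v$, all packets it has received together with their senders and steps, and any feedback. Its transmissions are arbitrary functions of its identity, the step, its view, and a common random string that is independent of the drops. After any step it may irrevocably *output* a value, and it may keep transmitting afterwards.

### C. Problem Formulation

An algorithm is *error-free* if every output equals $\max_v x_v$, for all initial states, random strings, and admissible patterns.

A node with state $1$ can output immediately, so the case of interest is that all states are $0$. The *certification time* $T^*$ is the least $T$ for which some error-free algorithm, started from all zeros, makes at least one node output by step $T$ with probability at least $1/2$. Every error-free algorithm then needs at least $T^*/2$ expected steps to produce its first output.

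Suppose a message starts at $u$ and is rebroadcast at every step by all nodes that have it. The *flooding time* $\tau$ is the maximum over $u$ of the expected time until all nodes have it. Standard max-consensus converges in at most $\tau$ expected steps. By Markov's inequality and repetition, stopping it after $\ell\lceil2\tau\rceil$ steps gives error probability at most $2^{-\ell}$.

Our aim is to compare $T^*$ with $\tau$.

## III. Main Results

This section presents the hard network and the method behind all three lower bounds. We work under two assumptions.

**Assumption 1.** At each step, a node broadcasts a single symbol of $\Sigma$ to all of its out-neighbors. If silence is allowed, it counts as one of these symbols.

**Assumption 2.** Every node knows $\mathcal G$, all delivery probabilities, and its own position in $\mathcal G$.

Assumption 1 describes a radio with a bounded payload. Assumption 2 only strengthens the lower bounds.

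> **Construction 1: the layered network $\mathcal L(s,d)$**
>
> **Parameters:** integers $s,d\ge2$.
>
> **Nodes:** layers $L_0,\dots,L_d$ with $|L_j|=s^{d-j}$. The single node of $L_d$ is the *sink*. Thus $s^d\le n<2s^d$.
>
> **Forward links:** every node of $L_j$ has a link to every node of $L_{j+1}$, with delivery probability $p_j=1/(2|L_{j+1}|)$.
>
> **Return links:** the sink has a link to every other node, with delivery probability $1$.

A packet in this network reaches the next layer with constant probability, but its sender cannot predict which node will receive it.

Each lower bound constructs an execution in which some node outputs although another node has never been heard. The first lemma says that an error-free algorithm has no such execution.

**Lemma 1.** *Suppose an error-free algorithm starts from all zeros and node $r$ outputs by step $T$ under an admissible pattern. Then every node $u\ne r$ has a packet delivered by step $T$. This also holds with automatic acknowledgments.*

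*Proof.* Otherwise, change $x_u$ to $1$ and keep the pattern and the random string. No packet of $u$ is delivered, and acknowledgments depend only on the pattern. All other views are therefore unchanged through step $T$, so $r$ still outputs $0$. ∎

This is the only place where the lower bounds use the initial states. They therefore hold for any ordered set of states, and for any initial vector whose maximum is not the largest possible state.

Different receivers normally hear independent samples of the packets, and together these samples may cover all senders. The second lemma lets us confine all receivers to one common sample, whose size does not grow with the number of receivers.

**Lemma 2 (Common sample).** *Let $\Omega$ be a finite set, and let $R\subseteq\Omega$ contain each element $e$ independently with probability $\pi_e$. Let $S_1,\dots,S_m$ be independent random subsets of $\Omega$, each containing every $e$ independently with probability at most $\pi_e$. For arbitrary families $\mathcal F_1,\dots,\mathcal F_m$ of subsets of $\Omega$,*

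$$
\Pr\{S_v\in\mathcal F_v\text{ for all }v\}\ \le\ \Pr\{R\text{ contains a member of }\mathcal F_v\text{ for all }v\}.
$$

*Proof.* Let $\mathcal U_v$ be the family of sets that contain a member of $\mathcal F_v$. It is closed under taking supersets. Hence
$$\Pr\{S_v\in\mathcal F_v\}\le\Pr\{S_v\in\mathcal U_v\}\le\Pr\{R\in\mathcal U_v\}.$$
Harris's inequality [11] states that, under a product measure, any two families $\mathcal U,\mathcal U'$ closed under supersets satisfy $\Pr(\mathcal U\cap\mathcal U')\ge\Pr(\mathcal U)\Pr(\mathcal U')$. Applying it repeatedly gives $\prod_v\Pr\{R\in\mathcal U_v\}\le\Pr\{R\in\bigcap_v\mathcal U_v\}$. ∎

We also use *open-loop runs*. Fix a set $C$ of nodes and a list $\rho$ of $T$ symbols for each of them. In the open-loop run, every delivered packet from $C$ carries the symbol prescribed by $\rho$, whatever its sender computes. For a given pattern, induction on the step shows that the nodes of $C$ compute $\rho$ in the open-loop run if and only if they broadcast $\rho$ in the true run. In that case the two runs coincide through step $T$.

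**Example 1.** Each of $M$ gateways hears each of $N$ sensors with probability $1/2$ and then writes a report. For $M\ge2\log N$, every sensor is heard by some gateway with probability at least $1-1/N$.

Fix a tuple of reports that *proves* that every sensor was heard, and let $\mathcal F_v$ consist of the sets of sensors that lead gateway $v$ to its report. A set containing a member of every $\mathcal F_v$ must contain all sensors. By Lemma 2, the tuple occurs with probability at most $2^{-N}$. To obtain a proof half of the time, the reports therefore need at least $N-1$ bits in total, however large $M$ is.

## IV. Convergence Analysis

We now apply Lemma 2 layer by layer, then backwards in time, and finally in the presence of acknowledgments. In each proof all initial states are $0$. By averaging, it suffices to treat a fixed value of the random string.

**Theorem 1.** *Let $\beta=B+2\log n+3$. The network $\mathcal L(s,d)$ has flooding time $\tau\le3d+1$. Without feedback, its certification time satisfies*

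$$
T^*>\frac{n}{4s\beta^d}. \tag{1}
$$

*Consequently, for every $\varepsilon\in(0,1)$ and $B=n^{o(1)}$, there are arbitrarily large networks with $\tau=O(1/\varepsilon)$ and $T^*\ge n^{1-\varepsilon}$.*

*Proof.* A broadcast from $L_j$ reaches some node of $L_{j+1}$ with probability at least $1-e^{-1/2}>1/3$. A message thus reaches the sink in at most $3d$ expected steps, and all nodes one step later. We prove (1) in three parts.

*Part–1: Fixing the sink's broadcasts.* Let $T=T^*$. We have $T\ge1$ by Lemma 1, and we may assume $T\le n$. There are a random string, a node $r$, and a sequence $\rho\in\Sigma^T$ such that the event

$$
\text{the sink computes }\rho\text{, and }r\text{ outputs by step }T \tag{2}
$$

has probability at least $2^{-H_d}$, where $H_d=BT+\log(2n)$. We pass to the open-loop run in which the sink's packets carry $\rho$. This does not change the set of patterns for which (2) holds.

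Let $\omega_j$ denote the pattern on the forward links entering $L_1,\dots,L_j$, with $\omega_0$ empty. In the open-loop run, $\omega_j$ determines the behavior of $L_0,\dots,L_j$. Index the packets of layer $j$ by $\Omega_j=L_j\times[T]$.

A *list* for layer $j$ is a pair $(K,y)$ with $K\subseteq\Omega_j$ and $y\in\Sigma^K$. Its event $E(K,y)$ consists of those $\omega_j$ for which

- layer $j$ computes the symbols $y$ on $K$, and
- if $r\in L_0\cup\dots\cup L_j$, then $r$ outputs by step $T$.

The list is *sufficient* if every $\omega_j\in E(K,y)$ extends to a full pattern that satisfies (2) and, when $j<d$, delivers no packet of $\Omega_j\setminus K$.

The list $(\Omega_d,\rho)$ is sufficient, and its event has probability at least $2^{-H_d}$.

*Part–2: Descending one layer.* Suppose layer $j+1$ has a sufficient list whose event $E$ has probability at least $2^{-H_{j+1}}$. Define

$$
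m_j=sT+H_{j+1}+1,\qquad H_j=H_{j+1}+1+(\beta-2)m_j. \tag{3}
$$

We show that layer $j$ has a sufficient list with $|K|\le m_j$ whose event has probability at least $2^{-H_j}$.

Call $\omega_j$ *good* if $\Pr\{E\mid\omega_j\}\ge2^{-H_{j+1}-1}$. The other values contribute at most $2^{-H_{j+1}-1}$ to $\Pr\{E\}$. So $\omega_j$ is good with probability at least $2^{-H_{j+1}-1}$.

Fix a good $\omega_j$. If $r$ lies in one of the layers $0,\dots,j$, then it outputs under $\omega_j$. For $v\in L_{j+1}$, let $S_v\subseteq\Omega_j$ be the set of packets delivered to $v$. These sets are independent, and $S_v$ determines the view of $v$. Given $\omega_j$, the event $E$ therefore has the form $\bigcap_v\{S_v\in\mathcal F_v\}$.

Let $R$ contain each packet of $\Omega_j$ independently with probability $p_j$. By Lemma 2, $R$ contains a member of every $\mathcal F_v$ with probability at least $2^{-H_{j+1}-1}$. On the other hand, $p_j|\Omega_j|=sT/2$, so

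$$
\mathrm E\big[2^{|R|}\big]=(1+p_j)^{|\Omega_j|}\le e^{sT/2}<2^{sT}.
$$

Markov's inequality gives $\Pr\{|R|>m_j\}<2^{-H_{j+1}-1}$. Hence some set $K$ with $|K|\le m_j$ contains a set $S_v^*\in\mathcal F_v$ for every $v$. Let $y$ be the symbols on $K$ under $\omega_j$, so that $\omega_j\in E(K,y)$.

The list $(K,y)$ is sufficient. Indeed, take any $\omega_j'\in E(K,y)$ and deliver exactly $S_v^*$ to each $v\in L_{j+1}$. The delivered packets lie in $K$, so they carry the same symbols as under $\omega_j$. The resulting pattern thus belongs to $E$, and it extends to a full pattern satisfying (2).

We have shown that every good $\omega_j$ belongs to the event of a sufficient list of size at most $m_j$. The number of lists of this size is at most

$$
(nT2^B+1)^{m_j}\le(2n^22^B)^{m_j}=2^{(\beta-2)m_j}.
$$

One of these sufficient lists therefore has an event of probability at least $2^{-H_j}$.

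*Part–3: Reaching the first layer.* From (3),

$$
m_{d-1}=sT+BT+\log n+2\le\beta sT,\qquad m_{j-1}=(\beta-1)m_j+1\le\beta m_j.
$$

Thus $m_0\le\beta^dsT$. Layer $0$ has a sufficient list of size at most $m_0$ with a nonempty event. It yields an admissible pattern that satisfies (2) and delivers packets from at most $m_0$ nodes of $L_0$.

Since the sink computes $\rho$, this is a true run. Lemma 1 gives $m_0\ge s^d-1>n/4$, which proves (1). For the last assertion, take $d=\lceil2/\varepsilon\rceil$, use $s\le n^{1/d}$, and let $s\to\infty$. ∎

Theorem 1 uses a network of small depth. For short packets, the next theorem covers every topology, including those in which information circulates for the whole run. It also allows a few *hubs* with arbitrarily good outgoing links.

**Theorem 2.** *Consider any network without feedback that consists of $N\ge1$ ordinary nodes and $M\ge0$ hubs. Suppose every link leaving an ordinary node delivers with probability at most $p$. If $T\le1/(4p2^B)$, every error-free algorithm started from all zeros satisfies*

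$$
\Pr\{\text{some node outputs by step }T\}\le4n\,2^{MBT}\,3^{-N}. \tag{4}
$$

*In particular, if $M=0$ and $n\ge3$, then $T^*>1/(4p2^B)$.*

*Proof.* We may assume $T\ge1$. Fix a node $r$. Let $\mu$ be the law of a random set that contains every hub, and each ordinary node independently with probability $p$. Call a set of in-neighbors of $v$ *possible* if it contains every $u$ with $p_{vu}=1$.

*Part–1: A potential.* A *script from time $t$* is a sequence $\sigma=(R_k,y_k)_{t<k\le T}$ with $R_k\subseteq\mathcal V$ and $y_k\in\Sigma^{R_k}$. Its weight is $w(\sigma)=\prod_k\mu(R_k)$.

Given its view after step $t$, node $v$ *can follow* $\sigma$ if there are possible sets $S_k\subseteq R_k$, for $t<k\le T$, with the following property. If at each step $k>t$ node $v$ receives exactly the symbols $y_k(u)$ from the nodes $u\in S_k$, then

- $v$ broadcasts $y_k(v)$ at every step $k>t$ with $v\in R_k$, and
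- if $v=r$, it has output by step $T$.

This condition depends only on $\sigma$ and the view of $v$. Define

$$
\Phi_t=\sum_{\sigma\text{ from time }t}w(\sigma)\,\mathbf 1\{\text{every node can follow }\sigma\}.
$$

The only script from time $T$ is empty, so $\Phi_T$ is the indicator that $r$ has output by step $T$.

*Part–2: The potential is a supermartingale.* Condition on the run through step $t-1$. This determines the symbols $z\in\Sigma^{\mathcal V}$ broadcast at step $t$. Fix a script $\sigma$ from time $t$. Let $\mathcal F_v$ consist of the possible sets $S$ such that $v$ can follow $\sigma$ after hearing exactly $S$ at step $t$.

If $R$ contains a member of every $\mathcal F_v$, then every node can follow the extended script $((R,z|_R),\sigma)$ from time $t-1$. The sets heard at step $t$ are independent across receivers. By Lemma 2, the conditional probability that every node can follow $\sigma$ is therefore at most

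$$
\sum_R\mu(R)\,\mathbf 1\{\text{every node can follow }((R,z|_R),\sigma)\}.
$$

Multiply by $w(\sigma)$ and sum over $\sigma$. Distinct pairs $(R,\sigma)$ give distinct scripts from time $t-1$, so the conditional expectation of $\Phi_t$ is at most $\Phi_{t-1}$. Hence $\Pr\{r\text{ outputs by step }T\}\le\Phi_0$.

*Part–3: The initial value.* Suppose every node can follow a script from time $0$. The sets $S_k$ chosen by the nodes together form an admissible pattern. By induction on $k$, in the true run under this pattern each $u\in R_k$ broadcasts $y_k(u)$, and each node receives exactly the symbols it assumed. So $r$ outputs.

By Lemma 1, every $u\ne r$ belongs to some $R_k$. Summing over the symbols of the script gives

$$
\Phi_0\le\mathrm E\Big[2^{B\sum_k|R_k|}\,\mathbf 1\{\text{every }u\ne r\text{ lies in some }R_k\}\Big],
$$

where $R_1,\dots,R_T$ are independent with law $\mu$.

This expectation factors over the nodes. Put $a=1-p+p2^B$ and $b=1-p$. Each hub contributes $2^{BT}$. If $r$ is ordinary, it contributes $a^T\le e^{1/4}$. Every other ordinary node contributes

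$$
a^T-b^T\le T(a-b)a^{T-1}\le e^{1/4}/4<1/3.
$$

Thus $\Phi_0\le2^{MBT}e^{1/4}3^{-(N-1)}\le4\cdot2^{MBT}3^{-N}$. Summing over $r$ proves (4). Finally, $4n3^{-n}<1/2$ for $n\ge3$. ∎

For instance, take the complete digraph with $p=1/n$, where each node hears about one packet per step. While at most half of the nodes are informed, their number grows by a constant factor with constant probability at each step. Afterwards, the expected number of uninformed nodes decays geometrically. So $\tau=O(\log n)$. Yet for $B=1$,
$$n/8<T^*\le\lceil n\ln(2n)\rceil,$$
where the upper bound is attained by a node that waits to hear every other node directly.

We next allow acknowledgments. The preceding proofs no longer apply, because a sender would notice that its deliveries have been altered and could report this. We avoid the problem by altering only the last delivered transmission of each sender.

**Theorem 3.** *Consider a network of $N\ge2$ sensors and $M\ge1$ gateways, with automatic acknowledgments. Suppose there are no links between sensors, and each link from a sensor to a gateway delivers with probability at most $p$. Links leaving gateways are arbitrary. Gateways obey Assumption 1, while sensors may send different packets, of any length, on different links. Then every error-free algorithm started from all zeros satisfies*

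$$
\Pr\{\text{some node outputs by step }T\}\le n\,2^{MBT}\big(1-(1-p)^T\big)^{N-1}. \tag{5}
$$

*In particular, $T^*>\min\{1/(4p),\,N/(MB)\}$ for $N\ge8$.*

*Proof.* We may assume $p<1$, so any drops on sensor links are admissible.

*Part–1: Separating the gateways.* Condition on the pattern on all links leaving gateways. Fix a node $r$ and one of the $2^{MBT}$ possible lists $\rho$ of gateway broadcasts, and pass to the open-loop run. Let $E$ be the event that all gateways compute $\rho$ and $r$ outputs by step $T$.

In this run, the packets of a sensor at step $k$ depend only on the deliveries of its own packets before step $k$. If $r$ is a sensor, condition also on its deliveries. These determine whether it outputs, and we may assume that it does.

Let $U$ be the set of sensors other than $r$. The event $E$ now consists of one *requirement* for each gateway, which depends only on what that gateway receives from $U$. It suffices to prove

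$$
\Pr\{E\}\le\big(1-(1-p)^T\big)^{|U|}. \tag{6}
$$

*Part–2: A sequence of experiments.* Draw all deliveries from $U$ with their true law, and call them *natural*. Independently, *mark* each pair in $U\times[T]$ with probability $p$.

In Experiment $t$, where $0\le t\le T$, call a sensor *late* if it has a mark after step $t$.

- A late sensor has its natural deliveries before its last mark. At its last mark, its packets are *optional*. Afterwards, all its packets are dropped.
- Every other sensor has its natural deliveries through step $t$. Afterwards, all its packets are dropped.

Each packet that can be delivered is preceded only by natural steps of its sender. Its content is therefore independent of which optional packets are delivered. The experiment *succeeds* if every gateway can meet its requirement by receiving some subset of the optional packets addressed to it. Let $P_t$ be the probability of success. Then $P_T=\Pr\{E\}$.

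We claim that $P_t\le P_{t-1}$. Condition on the marks after step $t$, and let $\Omega$ be the set of sensors that are not late in Experiment $t$. Condition further on all natural deliveries from $U\setminus\Omega$, and on those from $\Omega$ before step $t$. The two experiments now differ only in the deliveries from $\Omega$ at step $t$, and the contents of these packets are fixed.

For a gateway $g$, let $\mathcal F_g$ consist of the sets $S\subseteq\Omega$ of its in-neighbors with the following property. If $g$ hears exactly $S$ from $\Omega$ at step $t$, it can meet its requirement by a suitable choice of optional packets from $U\setminus\Omega$.

Experiment $t$ succeeds exactly when the natural set heard by each $g$ belongs to $\mathcal F_g$. Experiment $t-1$ succeeds exactly when the set of sensors in $\Omega$ marked at step $t$ contains a member of every $\mathcal F_g$. Lemma 2 proves the claim.

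*Part–3: The last experiment.* If Experiment $0$ succeeds, the choices of the gateways define an admissible pattern under which $E$ holds. This is a true run, and no packet of an unmarked sensor is delivered in it. By Lemma 1, every sensor of $U$ has a mark. Hence $P_0\le(1-(1-p)^T)^{|U|}$, which proves (6). Summing over $r$ and $\rho$ gives (5).

If $1\le T\le\min\{1/(4p),N/(MB)\}$, then $n\le2N$ and $1-(1-p)^T\le1/4$. The right-hand side of (5) is then at most $8N2^{-N}$, which is less than $1/2$ for $N\ge8$. ∎

**Remark 1 (Unreliable flags).** Suppose nodes also send flags, over reverse channels with independent drops. Merge the data link and the flag channel from $u$ to $v$, whichever exist, into one link that carries both contents and delivers when either would. The common random string can decide, with the correct conditional probabilities, which parts $v$ reads. Theorems 2 and 3 therefore hold with $(2p,B+1)$ in place of $(p,B)$, provided each flag channel leaving an ordinary node or a sensor delivers with probability at most $p$.

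The following elementary upper bounds show how far these results can be improved.

**Proposition 1.** *On every network, without feedback and with $B=1$,*

$$
T^*\le\min\Big\{2n\lceil2\tau\rceil\lceil\log(2n)\rceil,\ \ 2D\big\lceil\ln(2n)/p_{\min}\big\rceil\Big\},
$$

*where $p_{\min}$ is the smallest delivery probability of a link.*

*Proof.* For the first bound, cycle through the $2n$ statements "$x_u=c$", with $u\in\mathcal V$ and $c\in\{0,1\}$. Give each statement $\lceil2\tau\rceil$ steps, during which a node broadcasts $1$ exactly when it knows that the statement is true. A node outputs once it knows all states. In each cycle, each true statement reaches all nodes with probability at least $1/2$. After $\lceil\log(2n)\rceil$ cycles, all $n$ true statements have done so with probability at least $1/2$.

For the second bound, fix a tree of depth at most $D$ directed towards a root. A node that knows the maximum of its subtree broadcasts $1$ at odd steps if this maximum is $0$, and at even steps if it is $1$. Otherwise it broadcasts $0$. Allow $2\lceil\ln(2n)/p_{\min}\rceil$ steps per level, starting from the deepest. Each tree link fails at all relevant steps of its interval with probability at most $1/(2n)$. So the root learns the maximum in time with probability at least $1/2$. ∎

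Since $D\le\tau$, we obtain
$$T^*/\tau=O\big(\min\{n,1/p_{\min}\}\log n\big).$$
The exponent $1$ in Theorem 1 is therefore optimal, and a polynomial gap requires some polynomially small delivery probabilities.

## V. Application: Certified Alarm Monitoring in Wireless Sensor Networks

Consider $N$ sensors and $M$ gateways, where state $1$ means that a measurement exceeds a safety threshold. Each sensor and each gateway are linked in both directions with delivery probability $p$. The gateways are joined to one another by reliable links. The operator wants an all-clear report that is never wrong. We examine three cases.

**Case 1: Many weak links.** Let $N\ge8$, $B\le N/4$, $M=\lceil\sqrt{N/B}\rceil$, and $p=1/M$. At each step, a sensor reaches some gateway with probability at least $1-1/e$, and it hears some gateway with the same probability. Standard max-consensus thus has error probability at most $1/N$ after $O(\log N)$ steps.

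With or without automatic acknowledgments, however,

$$
\tfrac14\sqrt{N/B}<T^*\le\lceil M\ln(2N)\rceil.
$$

The lower bound is Theorem 3. For the upper bound, all nodes repeat their states and one fixed gateway waits until it has heard all of them.

**Case 2: Few gateways.** Let $p\le1/2$ and $MB/p=N^{o(1)}$. This includes any constant drop probability $q=1-p\ge1/2$. With or without automatic acknowledgments,

$$
T^*=(1+o(1))\,\frac{\ln N}{\ln(1/q)}. \tag{7}
$$

A single listening gateway gives the upper bound $\lceil\ln(2N)/\ln(1/q)\rceil$. For the lower bound, fix $\delta>0$ and let $T\le(1-\delta)\ln N/\ln(1/q)$. Then $(N-1)q^T\ge N^\delta/2$. Also $MBT=N^{o(1)}$, since $\ln(1/q)\ge p$. The right-hand side of (5) is thus at most $n2^{MBT}e^{-N^\delta/2}$, which tends to zero.

In this regime, $M$ gateways certify asymptotically no faster than one gateway does.

**Case 3: Feedback chosen by the receiver.** Return to the network of Case 1. With the error-free flags of [1], the binary states can be flooded over the feedback channels, so $T^*\le D=2$.

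A weaker resource is also enough. Suppose acknowledgments are error-free and exist only for delivered packets, but the receiver may *withhold* them. Let the gateways broadcast for $\lceil\ln(2N)\rceil$ steps. A sensor with state $0$ acknowledges exactly one packet, as soon as it receives any, and a sensor with state $1$ acknowledges none. The gateways then exchange their counts and states in $O(\log N)$ steps.

They output $0$ if the counts sum to $N$ and their own states are $0$. No sensor is counted twice, so this rule is error-free. Each sensor is missed with probability at most $1/(2N)$, so $T^*=O(\log N)$.

The table summarizes the results for the network of Case 1.

| Guarantee | Feedback | Steps |
|---|---|---|
| Error at most $1/N$ | None | $O(\log N)$ |
| Error-free | None | $\sqrt{N/B}$, up to a factor $O(\log N)$ |
| Error-free | Automatic acknowledgments, and flags as lossy as the data | $\sqrt{N/B}$, up to a factor $O(\log N)$ |
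| Error-free | Error-free acknowledgments that may be withheld | $O(\log N)$ |
| Error-free | Error-free flags | At most $2$ |

### Comparison with Existing Literature

The bounds in [2]–[4] measure when the states become correct. Theorems 1–3 show that the time until some node *knows* this can be polynomially larger, whatever algorithm is used.

The $\Omega(\sqrt{n/B})$ bound of [7] applies also to algorithms that may err, but it relies on an unknown diameter. On a known reliable network, $D$ steps suffice. Theorem 1 has a different source of difficulty, namely independent drops together with the demand for certainty. It holds on a fully known network of constant diameter and is nearly linear in $n$. To our knowledge, no polynomial gap between flooding and error-free max-consensus was previously known for known networks with independent drops.

For the approach of [1], the results show that error-free flags can save a factor $n^{1-\varepsilon}$. On $\mathcal L(s,d)$ they give certainty for binary states in at most $d+1$ steps, compared with (1). The results also qualify how such flags may be implemented. By Theorem 3, they cannot in general be emulated with small overhead from automatic acknowledgments and unreliable flags.

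## VI. Conclusions

We showed that, for broadcast packets of $n^{o(1)}$ bits and no feedback, the worst-case price of a deterministic guarantee for max-consensus is a factor $n^{1\pm o(1)}$. For short packets, we obtained a lower bound that holds on every topology. On sensor–gateway networks, we showed that a polynomial gap survives perfect automatic acknowledgments and disappears when the receiver controls them.

Two questions remain open. Theorem 2 gives nothing once $B\ge\log(1/p)$, so we do not know the certification time of the complete digraph with $p=1/n$ and packets of $\log n$ or more bits. We also do not know whether the nearly linear bound of Theorem 1 persists with automatic acknowledgments, or when nodes may send different packets on different links.
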